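# Non-asymptotic Estimates for Markov Chains out of Equilibrium via Balanced Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the invariant distribution and the stationary transition frequencies of an irreducible, possibly non-reversible Markov chain on $d$ states. The data are a prescribed number of independent transitions out of each state. An explicit parameter $\rho$ of the chain and the sample sizes decides, up to logarithmic factors, whether all invariant probabilities can be estimated with small relative error. When $\rho\log^9 d$ is small, a new Balanced Counting Estimation does so, and outside an event of small probability it nearly attains the Cramér–Rao bound for every observable. When $\rho\ge1$, no estimator does so for both the chain and a suitable perturbation of it. No bound on a spectral gap or a hitting time is assumed. Maximum likelihood can need $\sqrt d$ times more samples, up to logarithmic factors.

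## 1. Introduction

A Markov model is usually fitted in order to learn its long-run behavior, and many systems cannot be run long enough to display that behavior. A standard remedy is to launch short simulations from chosen states and combine them into one model [20]. This paper determines, up to logarithmic factors, how many one-step simulations are needed to learn every invariant probability.

Let $P=[p(u,v)]$ be an irreducible transition matrix on a set $\Omega$ of $d\ge2$ states, with invariant distribution $\mu$. We want to estimate $\mu$ and the matrix $D_\mu P=[\mu(u)p(u,v)]$. From a stationary trajectory of length $n$, Huang and Li [9] estimate $D_\mu P$ with mean square Frobenius error $O(1/(n\eta_p))$, where $\eta_p$ is the iterated Poincaré gap [2]. For reversible chains they also propose a Symmetric Counting Estimation, driven by an oracle that returns a draw from $p(u,\cdot)$ on input $u$. Both methods weight all transitions equally, so both must wait for equilibrium.

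An oracle, however, can be called anywhere. We fix an *allocation* of integers $n(u)\ge1$, with sum $n$, and observe $n(u)$ independent draws from each row $p(u,\cdot)$. The Maximum Likelihood Estimation (MLE) forms the empirical transition matrix and computes its invariant distribution.

For an observable $F:\Omega^2\to\mathbb R$, write $\langle F,W\rangle=\sum_{u,v}F(u,v)W(u,v)$. As the sample sizes grow with $P$ fixed, the MLE of $\langle F,D_\mu P\rangle$ attains the Cramér–Rao variance $V(F)$, given in (2.2) below. This variance can be small even when $\eta_p$ is exponentially small. We ask at which finite sample sizes it can be attained.

Let $\tau_a\ge0$ be the hitting time of $a$, and put $h_{ab}(u)=\mathbb E_u\tau_b-\mathbb E_u\tau_a$. Define
$$
\sigma^2=\max_{a,b}\sum_u\frac{\mu(u)^2}{n(u)}\operatorname{Var}_{v\sim p(u,\cdot)}h_{ab}(v),\qquad
\beta=\max_{a,b}\max_{p(u,v)>0}\frac{\mu(u)}{n(u)}|h_{ab}(v)-h_{ab}(u)|,
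$$
and $\rho=\sigma^2+\beta$. Here $\sigma^2$ is the largest Cramér–Rao variance of a log-ratio $\log(\mu(a)/\mu(b))$, and $\beta$ measures the first-order effect of one draw on such a log-ratio. Multiplying the allocation by $s$ divides $\rho$ by $s$.

Our first contribution is the Balanced Counting Estimation (BCE). It weights the observed transitions so that the weighted count matrix $W_n$ has equal row and column sums, denoted by $\hat\mu$. Apart from a negligible correction, each weight is chosen without looking at the transition that receives it.

**Theorem 1.1.** *Let $\gamma,\delta\in(0,1/2]$ and $\ell=\log(d/(\gamma\delta))$. If $\rho\le c\gamma^6\ell^{-9}$, there is an event $\mathcal G$ of probability at least $1-\delta$ on which*
$$\|\hat\mu/\mu-1\|_\infty\le C(\sigma\sqrt\ell+\beta\ell),$$
*and such that, for every $F:\Omega^2\to\mathbb R$,*
$$\mathbb E\big[\langle F,W_n-D_\mu P\rangle^2\,\mathbb 1_{\mathcal G}\big]\le(1+\gamma)^2V(F).$$
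*Here $c,C$ are absolute constants.*

Our second contribution shows that, up to logarithmic factors, the hypothesis and the relative error bound are sharp for every chain and every allocation.

**Theorem 1.2.** *There is a transition matrix $P'$, with the same off-diagonal support as $P$, such that the following holds. Under $P$ or under $P'$, any estimator of the invariant distribution has maximal relative error at least $c\min\{1,\sigma+\beta\}$ with probability at least $3/8$.*

A new estimator is needed, because the MLE has a second-order bias that can accumulate across the state space.

**Theorem 1.3.** *For arbitrarily large $d$ there is a chain with the following property. For each integer $s$ with $C\log d\le s\le c\sqrt d$, some allocation has $n\le2ds$ and $\rho\le C/s$, and yet the MLE of $\mu$ has maximal relative error at least $1/2$ with probability at least $0.9$.*

Section 2 states the complete results and discusses earlier work. Section 3 constructs BCE from a nested family of censored chains. Section 4 proves the error bounds. The appendix compares $\rho$ and $V$ with hitting times and the spectral gap.

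## 2. Non-asymptotic estimates out of equilibrium

### 2.1. Fundamentals

**Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. For a vector $w$, $D_w$ is the diagonal matrix with diagonal $w$. The *mass* of a vector or matrix is the sum of its entries. For $A\subset\Omega$, $\mathbb R^A$ is the space of vectors supported on $A$, and $I_A$ is the coordinate projection onto it. The unit vector at $u$ is $\mathbb 1_u$.

**Poisson equations.** First-step analysis and Kac's return-time formula give
$$(I-P)h_{ab}=\mathbb 1_a/\mu(a)-\mathbb 1_b/\mu(b).\tag{2.1}$$
Evaluating this at $a\ne b$ shows that $\beta\ge1/n(a)$ for every $a$.

Given $F$, put $\bar F=F-\langle F,D_\mu P\rangle$. Let $h$ solve $(I-P)h(u)=\sum_vp(u,v)\bar F(u,v)$, and set
$$g_F(u,v)=\bar F(u,v)+h(v)-h(u).$$
Then $\sum_vp(u,v)g_F(u,v)=0$ for every $u$. With $v_{u,i}$ the $i$-th draw from $u$, define
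$$
\xi(F)=\sum_u\frac{\mu(u)}{n(u)}\sum_{i=1}^{n(u)}g_F(u,v_{u,i}),\qquad
V(F)=\mathbb E\,\xi(F)^2=\sum_{u,v}\frac{\mu(u)^2}{n(u)}p(u,v)g_F(u,v)^2.\tag{2.2}
$$

Call a matrix $W$ *balanced* if $W\mathbf 1=W^{\mathrm T}\mathbf 1$. For such a matrix the terms involving $h$ cancel, so
$$\langle\bar F,W\rangle=\langle g_F,W\rangle.\tag{2.3}$$

To see that $V(F)$ is the Cramér–Rao bound, consider the family $p_t(u,v)=p(u,v)\big(1+t\mu(u)g_F(u,v)/n(u)\big)$. Its Fisher information at $t=0$ is $V(F)$. By (2.3), the derivative of $\langle F,D_{\mu_t}P_t\rangle$ at $t=0$ is also $V(F)$.

### 2.2. Main results

BCE is given in Algorithm 1. It uses only the data, the parameters $\gamma,\delta$ and fair coins.

**Theorem 2.1.** *Let $P$ be irreducible, $\gamma,\delta\in(0,1/2]$ and $\ell=\log(d/(\gamma\delta))$. Assume that $\rho\le c\gamma^6\ell^{-9}$. There is an event $\mathcal G$ with $\mathbb P(\mathcal G)\ge1-\delta$ such that the following hold.*

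1. *The matrix $W_n$ is balanced and has mass one. It is computed in $O(n+d^3\ell^4)$ exact arithmetic operations.*
2. *On $\mathcal G$, the vector $\hat\mu=W_n\mathbf 1$ satisfies $\|\hat\mu/\mu-1\|_\infty\le C(\sigma\sqrt\ell+\beta\ell)$.*
3. *For every $F:\Omega^2\to\mathbb R$,*
$$\mathbb E\Big[\big(\langle F,W_n-D_\mu P\rangle-\xi(F)\big)^2\mathbb 1_{\mathcal G}\Big]\le\gamma^2V(F).$$
*In particular, $\mathbb E\big[\|W_n-D_\mu P\|_{\mathrm F}^2\mathbb 1_{\mathcal G}\big]\le(1+\gamma)^2\sum_{u,v}V(\mathbb 1_{(u,v)})$.*
4. *From the same data one can generate a random state whose law, averaged over the data, is within $\delta$ of $\mu$ in total variation.*

Some entries of $W_n$ may be negative. The lower bound also covers procedures that choose their oracle calls adaptively.

**Theorem 2.2.** *For every irreducible $P$ and every allocation there is a matrix $P'$, with the same off-diagonal support, with the following property. Consider any procedure that, under $P$, calls the oracle at each $u$ at most $n(u)$ times in expectation. Under $P$ or under $P'$, its estimate of the invariant distribution has maximal relative error at least $\min\{1,\sigma+\beta\}/768$ with probability at least $3/8$.*

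**Theorem 2.3.** *For each $k\ge2$ there is a chain on $d=2k^2+k+1$ states, with two states $0$ and $k$ of equal invariant probability, such that the following holds. For each integer $s\ge C\log k$ there is an allocation with $n\le2ds$ and $\rho\le C/s$ for which, with probability at least $0.9$, the empirical transition matrix is irreducible and*
$$\hat\mu^{\rm MLE}(k)/\hat\mu^{\rm MLE}(0)\le C\exp\big(-k/(10s)\big).$$
*The ratios $n(u)/\mu(u)$ of this allocation differ by a factor of at most $5/2$.*

For $\alpha\in(0,1]$, let $n^*(P,\alpha)$ be the smallest size of an allocation with $\sigma+\beta\le\alpha$. Suppose an adaptive procedure has relative error below $\alpha/768$ with probability $2/3$ on all chains with the off-diagonal support of $P$. By Theorem 2.2, it makes at least $n^*(P,\alpha)-d$ calls in expectation under $P$. By Theorem 2.1, BCE reaches the same accuracy at $P$ with a fixed allocation of size $O(n^*(P,\alpha)\log^9d)$.

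That allocation depends on $P$, and we do not show how to find it adaptively. We also make no attempt to optimize the constants or the exponent $9$.

### 2.3. Related works

The asymptotic theory of the MLE is classical [1]. Finite-sample guarantees for invariant probabilities from one trajectory involve a spectral gap or a comparable quantity [9, 21]. The mixing-agnostic bounds of [14] concern a divergence between transition matrices rather than the relative error of $\mu$. In the oracle model, instance-dependent bounds for discounted policy evaluation appear in [10, 13]. They require the number of draws per state to be at least of the order of the effective horizon.

It is known that $\mu$ can be well conditioned when the gap is tiny. O'Cinneide [16] and Thiede, Van Koten and Weare [19] prove entrywise perturbation bounds. If $p_*$ is the smallest positive entry of $P$, the bound of [16] gives relative error $\alpha$ from about $d^3/(p_*\alpha^2)$ draws. Theorem 2.1 and Lemma A.1 give $d^2/(p_*\alpha^2)$ up to logarithms, and the bound in terms of $\sigma$ and $\beta$ can be far smaller.

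Closest in aim is the work of Cheng and Weare [4], who bound the *asymptotic* relative variance of plug-in estimates of rare-event quantities. Theorem 2.1 shows, for stationary quantities, that the asymptotic variance is attainable almost as soon as $\mu$ can be estimated in relative error at all. A parallel question arises in the Bradley–Terry model, where the bounds of [3, 8] contain an extra remainder governed by electrical flows or a spectral gap. Theorem 2.1(4) may be compared with the sampler of Propp and Wilson [17], which is exact but has a cost governed by hitting times.

Our construction uses several known ideas:

- iterative refinement with fresh samples [7];
- state reduction [6];
- elimination along nested subsets, as in Laplacian solvers [5, 12];
- independent subsamples as a way to remove bias [11].

The difficulty here is that $P$ is seen only through noise, and the norm in which this noise is small depends on the unknown $\mu$. The noise is also small only on each fixed vector, not as an operator. The bias in Theorem 2.3 is of Neyman–Scott type [15] and resembles the drift created by a weak random environment [18].

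## 3. Balanced counting via censored chains

By (2.3), the error of a balanced weighted count matrix is a weighted sum of centered terms. The MLE is such a matrix, but its weights depend on the terms they multiply. BCE splits the data into batches and uses each batch to cancel the imbalance left by the earlier ones.

This requires an approximate inverse of
$$M=I-P^{\mathrm T}.$$
We build one by solving Dirichlet problems whose boundary set shrinks from $\Omega$ to a single state.

### 3.1. Censored chains

For $w\in\mathbb R^\Omega$, and for $q$ of mass zero, put
$$\|w\|=\max_u|w(u)|/\mu(u),\qquad \|q\|_*=\max_{a,b}\,h_{ab}^{\mathrm T}q.$$
These norms are used only in the analysis. The vectors of mass zero form the range of $M$, and (2.1) gives
$$\|Mw\|_*=\max(w/\mu)-\min(w/\mu)\le2\|w\|.\tag{3.1}$$

Let $A\ne\emptyset$ and $U=\Omega\setminus A$. Let $G_A$ be the inverse of the block $M_{UU}$, padded with zeros, and put
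$$H_A=I-G_AM,\qquad Q_A=I-MG_A.$$
The vector $H_Aw$ agrees with $w$ on $A$, and $MH_Aw\in\mathbb R^A$. The matrix $Q_A$ is a mass-preserving projection onto $\mathbb R^A$.

On $\mathbb R^A$, the matrix $M_A=MH_A$ equals $I-P_A^{\mathrm T}$, where $P_A$ is the chain observed at its visits to $A$. If $|A|\ge2$, the diagonal part $\Delta$ of $M_A$ is positive, and we set $J=I-\Delta^{-1}M_A$.

**Lemma 3.1.**

1. *We have $\|H_Aw\|\le\|w\|$, and $\|G_Aq\|\le\|q\|_*$ for $q$ of mass zero.*
2. *If $|A|\ge2$, then $\bar J(z,z')=J(z,z')\mu(z')/\mu(z)$ is an irreducible transition matrix on $A$ with zero diagonal. Moreover, $\|\Delta^{-1}r\|\le\|r\|_*$ for $r\in\mathbb R^A$ of mass zero.*

*Proof.* The matrix $H_A=I_A+G_AP^{\mathrm T}I_A$ is nonnegative and fixes $\mu$. Hence each value of $H_Aw/\mu$ is an average of values of $w/\mu$. Since $G_AMw=w-H_Aw$, part 1 follows from (3.1).

The matrix $J$ is nonnegative, has the off-diagonal support of $P_A^{\mathrm T}$, and fixes $I_A\mu$. This proves the claim on $\bar J$. For $z\in A$, the expected number of visits to $z$ before hitting $A\setminus\{z\}$, starting at $z$, is $1/\Delta(z)$. Thus $(G_{A\setminus\{z\}}r)(z)=r(z)/\Delta(z)$, and part 1 applies. ∎

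So the single norm $\|\cdot\|_*$ controls the noise for all boundary sets.

### 3.2. Batches

Assume the hypothesis of Theorem 2.1. With $L_0$ a large absolute integer, set
$$L=L_0+\lceil\ell\rceil,\qquad m=13L,\qquad T=600L,\qquad K=\lceil16C_*L^4/\gamma^2\rceil.$$
A *batch* consists of $\lfloor n(u)/K\rfloor$ unused draws from each state $u$. The construction uses at most $C_*L^4$ batches, for an absolute constant $C_*\ge1$. The remaining draws form the *main sample*, which has at least $(1-\gamma^2/16)n(u)$ draws from each $u$.

For a batch with empirical transition matrix $\hat P$, write $\hat M=I-\hat P^{\mathrm T}$ and $N=\hat M-M$. The subscript $0$ refers to the main sample. The columns of $N$ are independent, centered and of mass zero. Put
$$\varepsilon_0=C(\sigma\sqrt L+\beta L),\qquad \varepsilon=C(\sigma\sqrt{KL}+\beta KL),\qquad \varepsilon_1=\varepsilon+e^{-4L},$$
with $C$ large enough for Lemma 3.2 below.

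Choosing first $L_0$ and then the constant $c$ of Theorem 2.1 makes $Ke^{-4L}/\gamma$ and $K^2L\rho/\gamma^2$ as small as we wish. Consequently
$$n(u)\ge K,\qquad L^2\varepsilon_1\le\sqrt K\,\varepsilon_1\le c_1\gamma,\qquad \varepsilon\varepsilon_1\le C\varepsilon_0,\tag{3.2}$$
where $c_1$ is as small an absolute constant as we need. For the last inequality, use $\varepsilon\le K\varepsilon_0$ and
$$\varepsilon^2\le C\big(K\sqrt L\sigma\cdot\sigma\sqrt L+K^2L\beta\cdot\beta L\big).$$

For a random variable $X\ge0$, write $[X]=(\mathbb EX^L)^{1/L}$. By Markov's inequality, $X\le e^2[X]$ except with probability $e^{-2L}$. We will often apply a moment bound, valid for each fixed input, to an independent random input by conditioning on that input.

**Lemma 3.2.**

1. *For fixed $w$, we have $[\|Nw\|_*]\le\varepsilon\|w\|$ and $[\|N_0w\|_*]\le\varepsilon_0\|w\|$.*
2. *For fixed $w$ and any fixed seminorm $|\cdot|$, we have $[|Nw|]\le2\|w\|\,[|N\mu|]$.*
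3. *Suppose a random linear map $X$ on $\mathbb R^U$ satisfies $[|Xw|]\le a\|w\|$ for each fixed $w$. Then, except with probability $e^{-2L}$, $|Xw|\le e^2da\|w\|$ for all $w$.*

*Proof.* Let $\|w\|\le1$. The variable $h_{ab}^{\mathrm T}Nw$ is a sum of independent centered terms. They are bounded by $4K\beta$, and their total variance is at most $2K\sigma^2$. Bernstein's inequality bounds the $L$-th moment norm of the sum by $C(\sigma\sqrt{KL}+\beta KL)$. The maximum over $d^2\le e^{2L}$ pairs costs a factor $e^2$. The main sample is treated in the same way.

For part 2, convexity reduces the claim to $w=I_B\mu-I_{B^c}\mu$ with $B\subset\Omega$. Both $NI_B\mu$ and $NI_{B^c}\mu$ are conditional expectations of $N\mu$, so Jensen's inequality applies.

For part 3, apply Markov's inequality to $\sum_u|X(\mu(u)\mathbb 1_u)|$. ∎

### 3.3. Reusable preconditioners

A *preconditioner* for $A$ is a list $(S_1,\dots,S_m,Q)$. Each matrix $S_t$ vanishes outside $U\times U$, and $Q$ is a mass-preserving projection onto $\mathbb R^A$.

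A *run* takes $m+1$ new batches and defines the following linear map $(v,q)\mapsto(w,r)$ on $\mathbb R^A\times\mathbb R^\Omega$:
$$w_0=v,\qquad w_t=w_{t-1}+S_t(q-\hat M_tw_{t-1}),\qquad w=w_m,\qquad r=Q(q-\hat M_{m+1}w_m).$$
It is meant to approximate
$$w^*=H_Av+G_Aq,\qquad r^*=q-Mw^*\in\mathbb R^A.$$
Both $r$ and $r^*$ have the same mass as $q$.

On $\mathbb R^U$, define $R_t=I-S_tM$ and $R_{t,s}=R_t\cdots R_{s+1}$, with $R_{t,t}=I$. Put $|x|_t=\|x\|$ for $t<m$, and $|x|_m=\|x\|+\|QMx\|_*$.

**Definition 3.3.** A preconditioner is *good* if, for all $1\le s\le t\le m$ and $x\in\mathbb R^U$,
$$
|R_{t,0}x|_t\le80d\,2^{-t}\|x\|,\qquad
\big[|R_{t,s}S_sN\mu|_t\big]\le80\varepsilon\,2^{s-t},\qquad
[\|QN\mu\|_*]\le80\varepsilon.
$$
The moments are taken over a new batch $N$, with the preconditioner fixed.

Goodness is a deterministic property. A good preconditioner can therefore be reused on inputs that depend on it. This keeps the number of batches from multiplying from one boundary set to the next.

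**Lemma 3.4.** *A run with a good preconditioner satisfies, for each fixed input,*
$$[\|w-w^*\|]+[\|r-r^*\|_*]\le C\varepsilon_1\|w^*\|,\qquad \|\mathbb Ew-w^*\|\le80d\,2^{-m}\|w^*\|.$$

*Proof.* By homogeneity we may assume $\|w^*\|\le1$. Put $x_t=w_t-w^*\in\mathbb R^U$, so that $\|x_0\|\le1$. Since $S_tr^*=0$, we have $x_t=R_tx_{t-1}-S_tN_tw_{t-1}$. Hence
$$x_t=R_{t,0}x_0-\sum_{s=1}^tR_{t,s}S_sN_sw_{s-1}.$$
The vector $w_{s-1}$ is independent of $N_s$. Taking expectations gives the second claim.

By Lemma 3.2(2), the numbers $a_t=[|x_t|_t]$ satisfy
$$a_t\le80d\,2^{-t}+160\varepsilon\sum_{s=1}^t2^{s-t}(1+a_{s-1}).$$
Since $160\varepsilon\le1/12$, induction gives $a_t\le160d(2/3)^t+640\varepsilon$. Thus $a_m\le C\varepsilon_1$.

Finally, $r-r^*=-QMx_m-QN_{m+1}w_m$. The first term is included in $a_m$, and $[\|QN_{m+1}w_m\|_*]\le160\varepsilon(1+a_m)$. ∎

**Lemma 3.5.** *Let a random preconditioner have independent components with $[\|R_tx\|]\le\|x\|/4$ and $[\|QMx\|_*]\le7\|x\|$ for each fixed $x\in\mathbb R^U$. Then it is good except with probability $(m+1)^2e^{-2L}$.*

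*Proof.* Independence gives $[|R_{t,s}x|_t]\le8\cdot4^{s-t}\|x\|$ for $0\le s\le t$. Lemma 3.2(3) then yields the first condition.

For the other two, use the identities
$$S_sq=(I-R_s)G_Aq,\qquad Qq=q-MG_Aq+QMG_Aq.$$
Take moments over both the preconditioner and $N$. Lemmas 3.1 and 3.2 give
$$\big[|R_{t,s}S_sN\mu|_t\big]\le10\varepsilon\,4^{s-t},\qquad[\|QN\mu\|_*]\le10\varepsilon.$$
Now apply Markov's inequality to the conditional $L$-th moments given the preconditioner. There are at most $(m+1)^2$ conditions, and $10e^2<80$. ∎

The projection $Q$ must move all mass onto $A$ exactly. When $P$ is metastable, discarding even a tiny remainder can cause a large error in $\|\cdot\|_*$. We obtain an exact projection by repeating a short list of approximate ones.

A *sweep* for $A$ is a random matrix $\Theta$ that preserves mass, fixes every vector of $\mathbb R^A$, and satisfies
$$[\|\Theta q-Q_Aq\|_*]\le\tfrac14\|G_Aq\|\quad\text{for each fixed }q.$$
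Since $G_AQ_A=0$, Lemma 3.1 and (3.1) imply
$$[\|G_A\Theta q\|]\le\tfrac14\|G_Aq\|,\qquad[\|\Theta q-q\|_*]\le\tfrac94\|G_Aq\|.\tag{3.3}$$

**Lemma 3.6.** *Let $\Pi=\Theta_m\cdots\Theta_1$ be a product of independent sweeps. There is an event $\mathcal E$, determined by them and of probability at least $1-2e^{-2L}$, on which*
$$\|G_A\Pi q\|\le e^{-16L}\|G_Aq\|\quad\text{for all }q.$$
*On $\mathcal E$, the matrix*
$$Q=\begin{pmatrix}I&\Pi_{AU}(I-\Pi_{UU})^{-1}\\0&0\end{pmatrix}\tag{3.4}$$
*is a mass-preserving projection onto $\mathbb R^A$. Conditionally on $\mathcal E$, we have $[\|QMx\|_*]\le7\|x\|$ for each fixed $x\in\mathbb R^U$.*

*Proof.* By (3.3),
$$[\|G_A\Pi q\|]\le4^{-m}\|G_Aq\|,\qquad[\|\Pi q-q\|_*]\le3\|G_Aq\|.$$
Both $G_A\Pi$ and $\Pi-I$ vanish on $\mathbb R^A$, so they act as linear functions of $G_Aq$. By Lemma 3.2(3), there is an event $\mathcal E$ of the stated probability on which both bounds hold for all $q$, without moments and with an extra factor $e^2d$. This gives the first claim.

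On $\mathcal E$ we therefore have $\Pi^k\to Q$, and
$$\|Qq-\Pi q\|_*\le3e^2d\sum_{k\ge1}e^{-16Lk}\|G_Aq\|\le\|G_Aq\|.$$
For $q=Mx$ we have $G_Aq=x$, so $[\|QMx\|_*\mathbb 1_{\mathcal E}]\le(2+3+1)\|x\|$. Conditioning on $\mathcal E$ costs a factor less than $7/6$. ∎

### 3.4. Shrinking the boundary

Fix a state $o$. Suppose $o\in A$, $|A|\ge2$, and a preconditioner for $A$ is given. Restricted to $q=0$, a run defines a matrix $\hat M_A:v\mapsto-r$, which estimates $M_A$. The *shrinking step* has four parts.

**(a)** Make one run, and let $\hat\Delta$ be the diagonal part of its matrix $\hat M_A$.

**(b)** Put each state of $A\setminus\{o\}$ in a set $B_0$ independently with probability $1/2$. From $T$ new runs form
$$\hat J_j=I_{B_0}(I-\hat\Delta^{-1}\hat M_{A,j})I_{B_0},\qquad\hat\Gamma(z)=1+\sum_{j=1}^T(\hat J_j\cdots\hat J_1)(z,z).$$
Set $B=\{z\in B_0:\hat\Gamma(z)\le5\}$ and $A'=A\setminus B$.

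**(c)** A *pass* uses $T+1$ new runs to define two matrices $S$ and $\Theta$. Given $q$, start with $v_0=0$. For $j=0,\dots,T$, let $(w^j,r^j)$ be the output of the $j$-th run on $(v_j,q)$, and put
$$v_{j+1}=v_j+I_B\hat\Delta^{-1}r^j.$$
Define $Sq$ and $\Theta q$ as the outputs $w$ and $r$ of the last run.

**(d)** Make $2m$ passes. The first $m$ supply $S_1',\dots,S_m'$. The matrices $\Theta$ of the other $m$ supply $Q'$, through (3.4) for the set $A'$.

The test in (b) counts returns to $z$. These are the same for $J$ and $\bar J$, so they can be estimated without knowing $\mu$.

**Lemma 3.7.** *Suppose the preconditioner for $A$ is good. Outside a failure event of probability at most $C(d+L^2)e^{-2L}$, the list $(S_1',\dots,S_m',Q')$ is a good preconditioner for $A'$. For each $z\in A\setminus\{o\}$, the probability that no failure occurs and $z\in A'$ is at most $5/6$.*

*Proof.* Write $J_E=I_EJI_E$ for $E\subset A$. By Lemma 3.1, $J_E$ does not increase $\|\cdot\|$.

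*Step 1: accuracy of (a) and (b).* Lemmas 3.1 and 3.4 give
$$[\|\Delta^{-1}(\hat M_A-M_A)v\|]\le C\varepsilon_1\|v\|.$$
Take $v=\mu(z)\mathbb 1_z$. Except with probability $de^{-2L}$, we get $|\hat\Delta(z)/\Delta(z)-1|\le C\varepsilon_1$ for all $z$. Fix such a $\hat\Delta$.

Given $B_0$, we then have $[\|(\hat J_j-J_{B_0})v\|]\le C\varepsilon_1\|v\|$. By independence,
$$[\|(\hat J_j\cdots\hat J_1-J_{B_0}^{\,j})v\|]\le\big((1+C\varepsilon_1)^j-1\big)\|v\|.$$
For $z\in B_0$ let $\Gamma(z)=\sum_{j=0}^TJ_{B_0}^{\,j}(z,z)$. It follows that $[|\hat\Gamma(z)-\Gamma(z)|]\le CT^2\varepsilon_1$. By (3.2), except with probability $de^{-2L}$,
$$\{z\in B_0:\Gamma(z)\le4\}\subset B\subset\{z\in B_0:\Gamma(z)\le6\}.\tag{3.5}$$

*Step 2: many states are removed.* The number $\Gamma(z)$ is the expected number of visits of the $\bar J$-chain to its starting point $z$, up to time $T$ and before it leaves $B_0$.

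Since $\bar J(z,z)=0$, the mean of $\bar J(z,B_0)$ given $z\in B_0$ is at most $1/2$. So $\bar J(z,B_0)\le3/4$ with conditional probability at least $1/3$. In that case the chain returns to $z$ within $B_0$ with probability at most $3/4$, and $\Gamma(z)\le4$. Together with (3.5), this proves the last assertion.

*Step 3: the $\bar J$-chain leaves $B$ quickly.* Start the chain at $z$, independently of $B_0$. Let $Y$ be the number of distinct states it visits before leaving $B_0$. Averaging over $B_0$ gives $\mathbb P(Y\ge y)\le2^{-y}$, and hence $\mathbb E(3/2)^Y\le2$.

By Markov's inequality, except with probability $2de^{-2L}$ over $B_0$, we have $\mathbb E_z[(3/2)^Y\mid B_0]\le e^{2L}$ for all $z$. Jensen's inequality then gives $\mathbb E_z[Y\mid B_0]\le5L$.

Fix such a $B_0$, and a set $B$ satisfying (3.5). Let $\tau$ be the exit time from $B$. Applying the strong Markov property at the first visit to each state gives
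$$\mathbb E_z\min\{\tau,T+1\}\le6\,\mathbb E_z[Y\mid B_0]\le30L.$$
Thus $\mathbb P_z(\tau>T)\le1/20$ for all $z\in B$. Equivalently, the $T$-th power of $J_B$ has operator norm at most $1/20$ for $\|\cdot\|$.

*Step 4: accuracy of a pass.* If $q\in\mathbb R^{A'}$, then $v_j=w^j=0$ and $r^j=q$ for all $j$. Also, $v_j\in\mathbb R^B$ for every $q$. So $S$ vanishes on the rows and columns of $A'$, while $\Theta$ fixes $\mathbb R^{A'}$ and preserves mass.

For general $q$, put $w^\circ=G_{A'}q$ and assume $\|w^\circ\|\le1$. Let $x_j=v_j-I_Aw^\circ\in\mathbb R^B$. Since $w^\circ=H_Aw^\circ+G_Aq$, the exact outputs for the input $(v_j,q)$ are
$$w^\circ+H_Ax_j\qquad\text{and}\qquad Q_{A'}q-M_Ax_j.$$
Lemma 3.4, Lemma 3.1(2) and the accuracy of $\hat\Delta$ now give
$$x_{j+1}=J_Bx_j+\zeta_j,\qquad[\|\zeta_j\|]\le C\varepsilon_1\big(1+[\|x_j\|]\big).$$
Since $\|x_0\|\le1$ and $T\varepsilon_1$ is small, induction gives $[\|x_j\|]\le2$ for $j\le T$. Step 3 then gives $[\|x_T\|]\le1/20+CT\varepsilon_1\le1/10$. Therefore
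$$[\|Sq-G_{A'}q\|]\le\tfrac1{10}+C\varepsilon_1\le\tfrac14,\qquad[\|\Theta q-Q_{A'}q\|_*]\le\tfrac15+C\varepsilon_1\le\tfrac14.$$

Thus $\Theta$ is a sweep for $A'$. Taking $q=Mx$, with $x$ supported off $A'$, gives $[\|(I-SM)x\|]\le\|x\|/4$. Given $\hat\Delta$ and $B$, the $2m$ passes are independent. Lemmas 3.6 and 3.5 complete the proof. ∎

### 3.5. The estimator

**Algorithm 1: Balanced Counting Estimation.**

1. Start with $A=\Omega$, $S_t=0$ and $Q=I$. Repeat the shrinking step until $A=\{o\}$, at most $12L$ times.
2. Make a run on the input $(\mathbb 1_o,0)$ and call its first output $y_0$. Using the main sample, put $q_0=\hat M_0y_0$.
3. For $t=1,\dots,m$, make a new run, and let $Z_tq$ be its first output on $(0,q)$. Take one more batch $\hat P_t$ and put $\Theta_t=I-\hat M_tZ_t$.
4. With $\Pi=\Theta_m\cdots\Theta_1$, solve $(I-\Pi)\bar q=q_0$ for $\bar q$ of mass zero. Put $y_t=-Z_t\Theta_{t-1}\cdots\Theta_1\bar q$.
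5. Form $\widetilde W=\sum_{t=0}^mD_{y_t}\hat P_t$. Return $W_n$, which is $\widetilde W$ divided by its mass.

If step 1 does not reach $\{o\}$, or a required inverse does not exist, return the constant matrix of mass one.

There are $O(L)$ shrinking steps, each has $O(L^2)$ runs, and each run has $O(L)$ batches. This gives the bound $C_*L^4$ used in Section 3.2.

## 4. Non-asymptotic error bounds

### 4.1. Error bounds of BCE

*Proof of Theorem 2.1(1)–(3).* Since $\hat M_tZ_t=I-\Theta_t$, telescoping gives
$$\sum_{t=1}^m\hat M_ty_t=-(I-\Pi)\bar q=-\hat M_0y_0.$$
The difference between the row and column sums of $\widetilde W$ is $\sum_{t=0}^m\hat M_ty_t=0$. So $W_n$ is balanced. The algorithm makes $O(L^4)$ matrix products and inversions, which proves part 1.

The initial preconditioner is good by Lemma 3.2(1). By Lemma 3.7, step 1 produces a good preconditioner for $\{o\}$ except with probability
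$$CL(d+L^2)e^{-2L}+d(5/6)^{12L}\le\delta/2.$$
Fix such a preconditioner and write $G=G_{\{o\}}$. The output does not change if $y_0$ is multiplied by $\mu(o)$, and we do so. Lemmas 3.2 and 3.4 then give
$$[\|y_0-\mu\|]\le C\varepsilon_1,\qquad[\|Gq_0\|]\le[\|M(y_0-\mu)+N_0y_0\|_*]\le C\varepsilon_1.$$

Lemma 3.4 also gives $[\|(Z_t-G)q\|]\le C\varepsilon_1\|Gq\|$. Since
$$\Theta_tq-Q_{\{o\}}q=M(G-Z_t)q-N_tZ_tq,$$
the matrices $\Theta_t$ are independent sweeps for $\{o\}$.

For $t\ge1$, write $y_t=y_t'+y_t''$ with $y_t'=-Z_t\Theta_{t-1}\cdots\Theta_1q_0$. The vector $y_t'$ is independent of the batch $\hat P_t$, and (3.3) gives
$$[\|y_t'\|]\le C4^{-t}\varepsilon_1.\tag{4.1}$$

To bound $y_t''$, apply Lemma 3.6, Lemma 3.2(3) and Markov's inequality. Except with probability $CLe^{-2L}$, we have $\|Gq_0\|\le1$ and, for all $q$ and $t$,
$$\|G\Pi q\|\le e^{-16L}\|Gq\|,\qquad\|Z_t\Theta_{t-1}\cdots\Theta_1q\|\le Cd\|Gq\|.$$
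Then $\bar q-q_0=\sum_{k\ge1}\Pi^kq_0$, and so
$$\|y_t''\|\le e^{-8L}.\tag{4.2}$$

*Relative error.* Let $y=\sum_{t=0}^my_t=\widetilde W\mathbf 1$. Balance gives $My=-\sum_{t=0}^mN_ty_t$. When (4.2) holds,
$$\|My\|_*\le\|N_0y_0\|_*+\sum_{t\ge1}\|N_ty_t'\|_*+e^{-8L}\sum_{t\ge1}\sum_u\|N_t(\mu(u)\mathbb 1_u)\|_*.$$
By Lemma 3.2(1), (4.1) and (3.2), the right side has $L$-th moment norm at most $C(\varepsilon_0+\varepsilon\varepsilon_1)\le C\varepsilon_0$.

Let $\mathcal G$ be the event that step 1 succeeds, the bounds leading to (4.2) hold, and
$$\|My\|_*\le C\varepsilon_0,\qquad\|y-\mu\|\le C\varepsilon_1.$$
Markov's inequality shows that $\mathbb P(\mathcal G)\ge1-\delta$. On $\mathcal G$, the mass of $\widetilde W$ is $1+O(\varepsilon_1)$. By (3.1), the oscillation of $\hat\mu/\mu$ is at most $C\varepsilon_0$. Its $\mu$-average is one, and part 2 follows.

*Linear expansion.* Fix $F$ and put $\hat g_t(u)=\sum_v\hat p_t(u,v)g_F(u,v)$. These variables are independent and centered. The sum $\sum_u\mu(u)^2\mathbb E\hat g_t(u)^2$ is at most $2V(F)$ for $t=0$, and at most $2KV(F)$ for $t\ge1$. By (2.3),
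$$
\langle\bar F,\widetilde W\rangle-\xi(F)=\big(\mu^{\mathrm T}\hat g_0-\xi(F)\big)+(y_0-\mu)^{\mathrm T}\hat g_0+\sum_{t\ge1}(y_t')^{\mathrm T}\hat g_t+\sum_{t\ge1}(y_t'')^{\mathrm T}\hat g_t.
$$
We bound the $L^2$ norms of the four terms, restricted to $\mathcal G$.

- If the main sample has $n_0(u)$ draws from $u$, the first term has unconditional second moment
$$\sum_{u,v}\mu(u)^2\Big(\frac1{n_0(u)}-\frac1{n(u)}\Big)p(u,v)g_F(u,v)^2\le\frac{\gamma^2}{9}V(F).$$
- Since $y_0$ is independent of the main sample, the second term has norm at most $C\varepsilon_1\sqrt{V(F)}$.
- By independence and (4.1), the third has norm at most $C\varepsilon_1\sqrt{KV(F)}$.
- By (4.2) and Cauchy–Schwarz, the fourth has norm at most $me^{-8L}\sqrt{2dKV(F)}\le\varepsilon_1\sqrt{KV(F)}$.

Division by the mass of $\widetilde W$ adds at most $C\varepsilon_1\sqrt{V(F)}$. By (3.2), the total is at most
$$\big(\gamma/3+C\sqrt K\varepsilon_1\big)\sqrt{V(F)}\le\gamma\sqrt{V(F)}.$$
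The Frobenius bound follows by applying the triangle inequality to each $F=\mathbb 1_{(u,v)}$ and summing. ∎

*Proof of Theorem 2.1(4).* After step 1, make $6L+1$ runs on the input $(\mathbb 1_o,0)$, scaled as above. We include their batches in $C_*L^4$. Let $\lambda$ be twice the mass of the output $w$ of the first run. Examine the outputs $w$ of the other runs in turn. If $w$ is nonnegative with mass at most $\lambda$, return $u$ with probability $w(u)/\lambda$. If no state is returned, go on to the next run. After the last run, return $o$.

Suppose step 1 succeeds. By Lemma 3.4 and (3.2), each of
$$\mathbb P(\|w-\mu\|>1/4),\qquad\mathbb E\big[\|w\|\mathbb 1_{\|w-\mu\|>1/4}\big],\qquad\|\mathbb Ew-\mu\|$$
is at most $e^{-2L}$. Hence $\lambda\in[3/2,5/2]$ except with probability $e^{-2L}$.

For such $\lambda$, each trial returns $u$ with probability $(1+O(e^{-2L}))\mu(u)/\lambda$. In particular, it returns some state with probability at least $1/3$. The total variation error is thus at most $\delta/2+Ce^{-2L}+(2/3)^{6L}\le\delta$. ∎

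### 4.2. Lower bound

*Proof of Theorem 2.2.* For any irreducible $P'$ with invariant distribution $\mu'$, (2.1) gives the exact identity
$$\frac{\mu'(a)}{\mu(a)}-\frac{\mu'(b)}{\mu(b)}=\sum_u\mu'(u)\,(P'-P)h_{ab}(u).\tag{4.3}$$
We construct $P'$ so that the numbers $(P'-P)h_{ab}(u)$ all have the same sign and
$$
\Big|\sum_u\mu(u)(P'-P)h_{ab}(u)\Big|\ge\frac{\sigma+\beta}{64},\qquad
\sum_un(u)\,\mathrm{KL}\big(p(u,\cdot)\,\|\,p'(u,\cdot)\big)\le\frac18.\tag{4.4}
$$

Suppose $\beta\ge\sigma$, and let $a,b,u,v$ attain $\beta$. For some $v'\in\{u,v\}$,
$$|h_{ab}(v')-Ph_{ab}(u)|\ge\tfrac12|h_{ab}(v)-h_{ab}(u)|.$$
Replace row $u$ by $(1-t)p(u,\cdot)+t\mathbb 1_{v'}$, with $t=1/(16n(u))$. The first quantity in (4.4) is at least $\beta/32$. The second is at most $-n(u)\log(1-t)\le1/8$.

Suppose $\sigma>\beta$, and let $a,b$ attain $\sigma$. Put
$$\psi(u,v)=\frac{\mu(u)}{4\sigma n(u)}\big(h_{ab}(v)-Ph_{ab}(u)\big),\qquad p'=p\,(1+\psi).$$
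Then $|\psi|\le1/2$, and the first quantity in (4.4) equals $\sigma/4$. Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, the second is at most $1/16$.

Let $\theta=\|\mu'/\mu-1\|_\infty$. If $\theta\le1/2$, then (4.3) and (4.4) give $2\theta\ge(\sigma+\beta)/128$. So in all cases
$$\theta\ge\theta_0:=\min\{1,\sigma+\beta\}/256.$$
No vector has maximal relative error below $\theta_0/3$ for both $\mu$ and $\mu'$. By the chain rule for relative entropy and Pinsker's inequality, the two laws of the procedure's output are within $1/4$ in total variation. The two error probabilities therefore sum to at least $3/4$. ∎

### 4.3. Failure of MLE

*Proof of Theorem 2.3.* The states are *hubs* $0,\dots,k$ and pairs $x_{ij},y_{ij}$ for $1\le i,j\le k$. The transitions are as follows.

- Hub $i$ moves to each $x_{i+1,j}$ with probability $3/(5k)$, and to hub $i-1$ with probability $2/5$. At the two end hubs, unavailable moves are replaced by holding.
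- The state $x_{ij}$ moves to $y_{ij}$ or to hub $i$, with probability $1/2$ each.
- The state $y_{ij}$ moves to $x_{ij}$ or to hub $i-1$, with probability $1/2$ each.

If $a=p(x_{ij},y_{ij})$ and $b=p(y_{ij},x_{ij})$, the first hub reached from $x_{ij}$ is $i$ with probability
$$\phi(a,b)=\frac{1-a}{1-ab}.$$
Here $\phi(1/2,1/2)=2/3$. The chain observed on the hubs therefore moves up and down with probability $2/5$ each. So all hubs have the same invariant probability $\mu_0$, of order $1/k$. Moreover, $\mu(x_{ij})=4\mu_0/(5k)$ and $\mu(y_{ij})=2\mu_0/(5k)$.

Allocate $ks$ draws to each hub and $s$ draws to every other state. Then $n\le2ds$, the ratios $n(u)/\mu(u)$ differ by a factor of at most $5/2$, and $\max_u\mu(u)/n(u)\le C/(k^2s)$.

Expected hitting times of hubs are $O(k^2)$. An excursion from hub $i-1$ has mean length $1/\mu_0$, and it visits both $x_{ij}$ and $y_{ij}$ with probability at least $3/(10k)$. By Wald's identity, all expected hitting times are $O(k^2)$. Lemma A.1(1) gives $\rho\le C/s$.

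Let $\hat\phi_{ij}\in[0,1]$ be $\phi$ evaluated at the empirical frequencies, with $\phi(1,1)=0$. These two frequencies are independent, and each has variance $1/(4s)$. At $(1/2,1/2)$ we have $\partial_a^2\phi=-32/27$ and $\partial_b^2\phi=16/27$. Taylor's formula gives
$$\mathbb E\hat\phi_{ij}=\frac23-\frac2{27s}+O(s^{-3/2}).$$
Hence the independent variables $U_i=\frac52\sum_j\hat p(i-1,x_{ij})\hat\phi_{ij}$ have means at most $1-1/(10s)$.

Let $X_i$ be the number of observed moves from hub $i$ to hub $i-1$. These are independent binomial variables with mean $\nu=2ks/5$, so $\mathbb E[\nu/(X_i+1)]\le1$.

Since $s\ge C\log k$, with probability at least $0.98$ every possible transition is observed and every $X_i$ is at least $\nu/2$. The empirical chain is then irreducible, and on the hubs it is a birth-and-death chain. Thus
$$\frac{\hat\mu^{\rm MLE}(k)}{\hat\mu^{\rm MLE}(0)}=\prod_{i=1}^k\frac{\nu U_i}{X_i}\le e^{5/s}\prod_{i=1}^kU_i\prod_{i=1}^k\frac{\nu}{X_i+1}.$$
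By Markov's inequality, the last two products are at most $100e^{-k/(10s)}$ and $100$, respectively, each with probability at least $0.99$. ∎

## Appendix A. Comparison with hitting times and the spectral gap

Let $\kappa=\max_u\mu(u)/n(u)$ and $t_{\rm hit}=\max_{u,v}\mathbb E_u\tau_v$. Let $p_*$ be the smallest positive entry of $P$. Recall that $\eta_p$ is the smallest singular value of $I-P$ on the mean-zero subspace of $L^2(\mu)$.

**Lemma A.1.** *For every irreducible chain and every allocation:*

1. $\rho\le6\kappa\,t_{\rm hit}$;
2. $\rho\le6p_*^{-1}\sum_u1/n(u)$;
3. $\sum_{u,v}V(\mathbb 1_{(u,v)})\le\kappa(1+2/\eta_p)$.

*Proof.* The oscillation of $h_{ab}$ is at most $2t_{\rm hit}$, so $\beta\le2\kappa t_{\rm hit}$. By (2.1),
$$\sum_{u,v}\mu(u)p(u,v)\big(h_{ab}(v)-h_{ab}(u)\big)^2=2\big(h_{ab}(a)-h_{ab}(b)\big)\le4t_{\rm hit}.$$
Thus $\sigma^2\le4\kappa t_{\rm hit}$, which proves part 1.

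By the triangle inequality for hitting times, $h_{ub}$ is maximal at $u$. Since $h_{ab}=h_{ub}-h_{ua}$, (2.1) gives
$$\mu(u)\sum_vp(u,v)|h_{ab}(v)-h_{ab}(u)|\le2.$$
Hence $\mu(u)|h_{ab}(v)-h_{ab}(u)|\le2/p_*$ whenever $p(u,v)>0$. Combining these two inequalities, the term of $u$ in $\sigma^2$ is at most $4/(p_*n(u))$. This proves part 2.

For part 3, let $(u,v)$ have law $D_\mu P$, and center the function $h$ in the definition of $g_F$. Since $h(u)=\mathbb E[\bar F(u,v)+h(v)\mid u]$,
$$\mathbb Eg_F^2=\mathbb E\bar F^2+2\,\mathbb E[\bar F(u,v)h(v)]\le(1+2/\eta_p)\,\mathbb E\bar F^2.$$
Now use $V(F)\le\kappa\,\mathbb Eg_F^2$ and sum over the indicator functions. ∎

When $n(u)$ is comparable to $n\mu(u)$, part 3 gives the rate $1/(n\eta_p)$ of [9]. Other allocations can do exponentially better.

**Example A.2 (A double well).** On $\{-k,\dots,k\}$, move away from $0$ with probability $2/3$ and toward $0$ with probability $1/3$. Hold instead of leaving the interval, and move symmetrically from $0$. Testing with the sign function gives $\eta_p\le C2^{-k/2}$. Under the uniform allocation, Lemma A.1(2) gives $\rho\le18d^2/n$. So BCE reaches any fixed relative accuracy, with any fixed confidence, from $O(d^2\log^9d)$ oracle calls.
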